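\documentclass[10pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bfseries Sparsity Sets the Entanglement-Assisted Oblivious Update Bandwidth of Linear MDS Codes over Large Prime Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stale node in an $(n,k)$ linear MDS code over $\Fq$ must refresh its $\alpha$ symbols after at most $t$ file symbols have changed at unknown positions. It receives quantum systems from $d\ge k$ helpers that share entanglement. For $t=1$ and $d=k$, Dubey recently stated that the optimal bandwidth with whole qudits is $\lceil\alpha/2\rceil k\log_2 q$. We show that this value is too large when $\alpha\ge3$: for every such code with $\alpha\ge2$ and prime $q\ge\binom{\alpha k}{2}$, the optimum is exactly $k\log_2 q$, one qudit per helper. More generally, with $r=\min\{2t,\alpha\}$, every zero-error protocol needs bandwidth at least $\max\{1,\frac{d}{2(d-k+1)}\}\,r\log_2 q$. For $d=k$ and all sufficiently large primes $q$, every linear MDS code attains this bound exactly if $r$ is even, and within two qubits per helper if $r$ is odd. For $k=2$ and odd $r$, a constant excess is unavoidable. For fixed $n,k$, prime $q\to\infty$ and $\alpha\le q$, almost all interleaved scalar MDS codes attain the bound within a factor $1+o(1)$ for every $d$. For these codes, $2k-2$ helpers carry out a single-symbol update with $(2+o(1))\log_2 q$ qubits in total.
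\end{abstract}

\section{Introduction}\label{sec:intro}

A storage node that has been offline may return to find that the file has been edited. In the \emph{oblivious update} problem of Nakkiran, Shah and Rashmi~\cite{nsr}, no record of the edit is kept. The node has to compute its new share from its old share and from messages sent by up-to-date helpers. For a linear MDS code, one changed symbol and $k$ helpers, each helper must send at least two field symbols.

Hu, Nomeir, Aytekin and Ulukus~\cite{hu1,hu2} showed that entanglement among helpers lowers the cost of repairing a failed node. Dubey~\cite{dubey} carried their CSS (Calderbank--Shor--Steane) mechanism over to updates. The main theorem of~\cite{dubey} states that, for node size $\alpha\ge2$ and prime $q>\lceil\alpha/2\rceil k$, the least bandwidth of a single-symbol update from $k$ helpers sending whole $q$-dimensional qudits is $\lceil\alpha/2\rceil k\log q$. (Logarithms are to base two.) That paper asks whether other dimensions remove the ceiling (Open Question~1), and whether extra helpers lower the total (Open Question~3).

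\textbf{Our contribution.} The protocol of~\cite{dubey} is correct, but it sends the entire new share, and the accompanying lower bound fails for $\alpha\ge3$. Over large prime fields we determine the true optimum, which is smaller by the factor $\lceil\alpha/2\rceil$. We also allow any number $t$ of changed symbols, any number $d$ of helpers, and systems of any dimension.

Write $\gamma_d$ for the least zero-error bandwidth with $d$ helpers. A code is \emph{interleaved} if it consists of $\alpha$ copies of one scalar MDS code; Section~\ref{sec:problem} has the full definitions. Our condition on the field size is
\begin{equation}\label{eq:F}
q\ge\binom{\alpha k}{2t},\qquad\text{or}\qquad \text{the code is interleaved and } q\ge\alpha,\qquad\text{or}\qquad 2t\ge\alpha. \tag{F}
\end{equation}

\begin{theorem}[Main result]\label{thm:main}
Let $q$ be an odd prime, $2\le k\le d<n$, $\alpha,t\ge1$ and $r=\min\{2t,\alpha\}$. Put
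\[
\gamma_d^*=\max\Bigl\{1,\ \frac{d}{2(d-k+1)}\Bigr\}\,r\log q .
\]
The following statements hold for every stale node and every set of helpers.
\begin{enumerate}
\item[(a)] Every linear $(n,k)$ MDS code over $\Fq$ with node size $\alpha$ has $\gamma_d\ge\gamma_d^*$.
\item[(b)] Every such code that satisfies \eqref{eq:F} has
\[
\gamma_k=\frac{kr}{2}\log q\quad(r\text{ even}),\qquad
\frac{kr}{2}\log q\le\gamma_k\le\frac{kr}{2}\log q+2k\quad(r\text{ odd}).
\]
For even $r$, each helper sends $r/2$ qudits of dimension $q$. For odd $r$ and $k=2$, we also have $\gamma_2\ge r\log q+\log\frac32$.
\item[(c)] Fix $n$ and $k$. There are numbers $\varepsilon_q$, tending to $0$ as $q\to\infty$, such that all but a fraction $\varepsilon_q$ of the generator matrices of scalar $(n,k)$ MDS codes over $\Fq$ have the following property: their interleaved codes satisfy $\gamma_d\le(1+\varepsilon_q)\gamma_d^*$ for all $d$, all $t$ and all $\alpha\le q$.
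\end{enumerate}
\end{theorem}

For $t=1$ and $\alpha\ge2$, part~(b) replaces $\lceil\alpha/2\rceil k\log q$ by $k\log q$. For $2t\ge\alpha$, where the formula of~\cite{dubey} is the correct whole-qudit optimum, part~(b) cuts the penalty for odd $\alpha$ from $\frac12\log q$ per helper to a constant. This settles Open Question~1 up to that constant. Part~(c) answers Open Question~3. For the codes it covers, a single-symbol update costs $(2+o(1))\log q$ once $d\ge2k-2$, and by~(a) no number of helpers brings the cost below $2\log q$.

\textbf{Key insight.} The old share leaves few candidates for the new one, and under \eqref{eq:F} they are told apart by $r$ linear checks. With $k$ helpers each check is a sum of local symbols, and one qudit per helper delivers two sums. With more helpers, each should send only a fraction of a qudit per check. We arrange this by sending coarse roundings of many multiples of a symbol. The orthogonality needed for a CSS code is imposed on two matrices of indeterminates, and its $X$ and $Z$ parts evaluate those indeterminates at different points.

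\textbf{Related work.} Updating from two checks, and the confusability argument behind our converse, come from~\cite{nsr}. Prakash and M\'edard~\cite{pm} and Ghosh and Natarajan~\cite{gn} studied sparse updates of a linear function with one classical sender; Lemma~\ref{lem:sketch} is a result of that type. Entangled senders compute sums at half the classical cost by the methods of Song and Hayashi~\cite{sh}, Allaix et al.~\cite{nsum}, and Yao and Jafar~\cite{yj}. Splitting the senders into pairs and a triple is also known~\cite{yj,lyj}. The even case of part~(b) combines these two lines of work. George and Doolittle~\cite{gd} build two-sender protocols from projective representations of groups of square order. Theorem~\ref{thm:gap} goes in the opposite direction and extracts such a representation from a nearly optimal protocol. Part~(c) uses monomial alignment, as in the repair codes of Cadambe et al.~\cite{cjmrs} and in real interference alignment~\cite{mot}. Rounding multiples of a prime-field symbol is the repair technique of Con and Tamo~\cite{ct}, who approached the classical cut-set bound for almost all Reed--Solomon codes of dimension two and, in higher dimensions, for restricted helper sets.

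\textbf{Paper organization.} Sections~\ref{sec:problem} and~\ref{sec:classical} contain the model and the classical ingredients, and Section~\ref{sec:example} gives a small counterexample to the earlier formula. The upper bounds of Theorem~\ref{thm:main} are proved in Section~\ref{sec:ach} and the lower bounds in Section~\ref{sec:conv}. Section~\ref{sec:disc} treats comparisons and small fields, and Section~\ref{sec:concl} lists what remains open.

\section{Problem Formulation}\label{sec:problem}

\subsection{Storage Code}

Throughout, $q$ is an odd prime and $n>k\ge2$. The file is $\m\in\Fq^B$ with $B=\alpha k$, and node $i$ holds the share $\Gamma_i\m$, where $\Gamma_i\in\Fq^{\alpha\times B}$. The code is MDS if the map from $\m$ to the shares of any $k$ nodes is a bijection.

Let $G\in\Fq^{n\times k}$ be an MDS generator matrix, meaning that any $k$ of its rows $g_i$ are independent. The \emph{interleaved code} of $G$ arranges the file symbols in an $\alpha\times k$ matrix $M$ and gives node $i$ the share $Mg_i^T$.

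\subsection{Oblivious Update Problem}

The file changes from $\m$ to $\m'=\m+\e$, where $\e$ has Hamming weight $\wt(\e)\le t$. We label the stale node $0$ and its helpers $1,\dots,d$, and we put
\[
s=d-k+1,\qquad r=\min\{2t,\alpha\}.
\]
Helper $i$ knows only $\Gamma_i\m'$. Node $0$ knows $\Gamma_0\m$ and wants $\Gamma_0\m'$. The possible changes of its share, and their differences, form the sets
\[
S=\{\Gamma_0\e:\wt(\e)\le t\},\qquad \Delta=S-S=\{\Gamma_0\e:\wt(\e)\le2t\}.
\]

\subsection{Entanglement-Assisted Model}

\begin{definition}[Protocol and bandwidth]
The helpers share a finite-dimensional quantum state that does not depend on the file. Helper $i$ applies to its part a quantum channel determined by $\Gamma_i\m'$, and sends the output $Q_i$, of fixed dimension $D_i\ge1$. Node $0$ performs a measurement on $Q_1\cdots Q_d$ determined by $\Gamma_0\m$. For all allowed $\m$ and $\m'$, the outcome must be $\Gamma_0\m'$ with probability one. The \emph{bandwidth} is $\sum_i\log D_i$ qubits, and $\gamma_d$ is its minimum over all protocols.
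\end{definition}

A protocol may depend on the code, on $t$ and on which nodes take part. The stale node has no prior entanglement. The setting of the main theorem of~\cite{dubey} is $t=1$ and $d=k$, with every $D_i$ a power of $q$. Our unit is the ``bit-equivalent'' of that paper.

On a qudit with basis $\{|j\rangle:j\in\Z_D\}$, let $X|j\rangle=|j+1\rangle$ and $Z|j\rangle=\omega^j|j\rangle$, where $\omega=\exp(2\pi\mathrm{i}/D)$. Then $ZX=\omega XZ$.

\section{Classical Baseline}\label{sec:classical}

\begin{theorem}[{Nakkiran--Shah--Rashmi~\cite[Theorems 4 and 5]{nsr}}]
Let $t=1$, $d=k$ and $\alpha\ge2$. Under any linear MDS code, a classical protocol needs at least $2\log q$ bits from each helper. This amount suffices if every submatrix of the stacked matrix of all the $\Gamma_i$ has full rank.
\end{theorem}

The bound $\alpha k\log q$ used as the classical baseline in~\cite{dubey} therefore fails for $\alpha\ge3$. We will need a version of the upper bound for general codes and general $t$.

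Call a matrix $\Theta$ over $\Fq$ with $\alpha$ columns a \emph{sketch} if it is injective on $S$, or equivalently if $\ker\Theta\cap\Delta=\{0\}$. To update, node $0$ only has to learn $\Theta\Gamma_0\m'$. It subtracts $\Theta\Gamma_0\m$, identifies $\Gamma_0\e\in S$, and adds this vector to its share.

\begin{lemma}[Short sketches]\label{lem:sketch}
There is a sketch with at most $\log_q|\Delta|$ rows. Under \eqref{eq:F} there is a sketch with $r$ rows.
\end{lemma}

\begin{proof}
Let $V\subseteq\Fq^\alpha$ be a maximal subspace with $V\cap\Delta=\{0\}$, and let $\Theta$ represent the quotient map onto $\Fq^\alpha/V$. If $v\notin V$, then by maximality $\Delta$ meets $V+\lambda v$ for some $\lambda\ne0$. Since $\Delta$ is closed under scalar multiplication, it meets $V+v$. So $\Delta$ maps onto the quotient, which proves the first claim.

If $2t\ge\alpha$, take $\Theta=I$. Now let $2t<\alpha$. The set $\Delta$ is a union of $\binom B{2t}$ subspaces of dimension at most $2t$. If $q\ge\binom B{2t}$, then $|\Delta|\le1+q(q^{2t}-1)<q^{2t+1}$, so $2t$ rows suffice. If the code is interleaved, each file symbol affects at most one coordinate of a share, so the vectors of $\Delta$ have weight at most $2t$. For $q\ge\alpha$, a $2t\times\alpha$ Vandermonde matrix on distinct points is then a sketch.
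\end{proof}

\section{Illustrative Example: $(n,k)=(3,2)$}\label{sec:example}

\subsection{Setup}
Let $t=1$ and $q\ge\alpha\ge2$. The file is $(\mathbf u,\mathbf v)\in\Fq^\alpha\times\Fq^\alpha$. The helpers hold $\mathbf u'$ and $\mathbf v'$, and the stale node holds $\mathbf u+\mathbf v$. Define $\theta_1(\mathbf u)=\sum_{j=1}^\alpha u_j$ and $\theta_2(\mathbf u)=\sum_{j=1}^\alpha ju_j$.

\subsection{Protocol}
The helpers share $q^{-1/2}\sum_{j\in\Fq}|j\rangle|{-j}\rangle$, which is fixed by the commuting operators $Z\otimes Z$ and $X\otimes X^{-1}$.
\begin{enumerate}
\item \textbf{Encode and transmit:} Helper 1 applies $X^{\theta_1(\mathbf u')}Z^{\theta_2(\mathbf u')}$, helper 2 applies $X^{\theta_1(\mathbf v')}Z^{-\theta_2(\mathbf v')}$, and both send their qudits.
\item \textbf{Measure:} The two operators now have eigenvalues $\omega^{\theta_1(\mathbf u'+\mathbf v')}$ and $\omega^{-\theta_2(\mathbf u'+\mathbf v')}$. The stale node reads off both exponents.
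\item \textbf{Update:} Suppose coordinate $j$ of its share has changed by $\delta$. Subtracting the old values of $\theta_1$ and $\theta_2$ from the new ones gives $(\delta,j\delta)$. This shows either that $\delta=0$, or what $j$ and $\delta$ are.
\end{enumerate}

\subsection{Properties}
The protocol is oblivious, never errs, and has bandwidth $2\log q$. The parameters $\alpha=3$, $q=5$ satisfy the hypotheses of~\cite[Theorem~1]{dubey}, which asserts a minimum of four qudits. Two are used here.

\section{General Achievability}\label{sec:ach}

Both of our protocols use the standard CSS syndrome measurement. We include its proof because we need it in dimensions that are not prime.

\begin{lemma}[CSS syndromes modulo $D$]\label{lem:css}
Let $D\ge2$, and let $H_Z,H_X$ be integer matrices with $p$ columns and $H_ZH_X^T=0$. There are a state on $p$ qudits of dimension $D$ and a measurement with the following property. For all $\mathbf x,\mathbf z\in\Z_D^p$, if $X^{x_j}Z^{z_j}$ is applied to each qudit $j$, the measurement returns $H_Z\mathbf x$ and $H_X\mathbf z$ modulo $D$ with certainty.
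\end{lemma}

\begin{proof}
Take the uniform superposition over the subgroup of $\Z_D^p$ generated by the rows of $H_X$. It is fixed by $\bigotimes_jX^{a_j}$ for each row $\mathbf a$ of $H_X$, and by $\bigotimes_jZ^{b_j}$ for each row $\mathbf b$ of $H_Z$. These operators commute, since $\mathbf a\cdot\mathbf b=0$. The encoded state is a joint eigenvector with eigenvalues $\omega^{-\mathbf a\cdot\mathbf z}$ and $\omega^{\mathbf b\cdot\mathbf x}$. Measure the joint eigenspaces.
\end{proof}

\subsection{Updates from $k$ Helpers}

The next theorem and Lemma~\ref{lem:sketch} give the upper bounds in Theorem~\ref{thm:main}(b).

\begin{theorem}[Achievability for $d=k$]\label{thm:k}
Suppose a linear MDS code has a sketch with $r'$ rows. If $r'$ is even, then $r'/2$ qudits of dimension $q$ from each of $k$ helpers suffice. If $r'$ is odd, then $\gamma_k\le\frac{kr'}2\log q+2k$.
\end{theorem}

\begin{proof}
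\textbf{Reduction to a sum.} The MDS property gives matrices $P_i$ with $\Gamma_0=\sum_{i=1}^kP_i\Gamma_i$. Helper $i$ computes $\mathbf y_i=\Theta P_i\Gamma_i\m'\in\Fq^{r'}$. Node $0$ needs $\sum_i\mathbf y_i=\Theta\Gamma_0\m'$.

\textbf{CSS codes.} Divide the helpers into pairs and at most one triple. A pair uses $H_Z=(1,1)$ and $H_X=(1,-1)$. The triple uses $H_Z=(1,1,1)$ and $H_X=(1,1,-2)$. For odd $D$ the entries of $H_X$ are units modulo $D$, so each member can divide its $Z$-exponent by its own entry. By Lemma~\ref{lem:css}, a group whose members hold $(x_i,z_i)\in\Z_D^2$ can thus deliver $\sum x_i$ and $\sum z_i$ modulo $D$, each member sending one qudit of dimension $D$.

\textbf{Pairs of coordinates.} Use this $\lfloor r'/2\rfloor$ times with $D=q$, on two coordinates of the $\mathbf y_i$ at a time. Node $0$ adds the results of the groups. This finishes the even case.

\textbf{The remaining coordinate.} Let $\beta=\lceil\sqrt q\,\rceil$, and let $D$ be the odd number among $3\beta-2$ and $3\beta-1$. Helper $i$ regards its last coordinate as an integer in $[0,q)$ and writes it as $x_i+\beta z_i$ with $0\le x_i,z_i<\beta$. Within a group, both digit sums are at most $3\beta-3<D$. One use of the group's code with this $D$ therefore delivers them as integers, and node $0$ can compute the required sum modulo $q$. Finally, $D=5$ if $q=3$, and $D<3\sqrt q+2$ in general. Hence $D\le4\sqrt q$, and this coordinate costs each helper at most $\frac12\log q+2$ qubits.
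\end{proof}

\subsection{Updates from More Helpers}

For $y\in\Fq$ we regard $y/q$ as a point of $\mathbb R/\Z$, and likewise $x/D$ for $x\in\Z_D$. Both maps are additive. Let $\|\cdot\|$ denote the distance to $0$ in $\mathbb R/\Z$. The following lemma says when rough values of several multiples of a symbol determine that symbol.

\begin{lemma}[Separation]\label{lem:sep}
Let $\lambda_1,\dots,\lambda_L\in\Fq$ and let $F\ge1$ be an integer. Suppose $\sum_\nu f_\nu\lambda_\nu\ne0$ for every nonzero $f\in\{-F,\dots,F\}^L$. Then every nonzero $c\in\Fq$ satisfies
\[
\max_\nu\|\lambda_\nu c/q\|\ge\frac{(F+1)^{L-1}}{Lq}.
\]
\end{lemma}

\begin{proof}
Let $\eta$ be the maximum, and represent $\lambda_\nu c$ by an integer $b_\nu$ with $|b_\nu|\le\eta q$. By hypothesis, the $(F+1)^L$ integers $\sum_\nu f_\nu b_\nu$ with $0\le f_\nu\le F$ are distinct. They lie in an interval of length $F\sum_\nu|b_\nu|\le FL\eta q$. Hence $FL\eta q\ge(F+1)^L-1\ge F(F+1)^{L-1}$.
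\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The number of choices of stale node and helper set depends only on $n$, so by a union bound it suffices to treat one choice. Implied constants below depend only on $n$ and $k$. If $d>2k-2$, then $\gamma_d^*=\gamma^*_{2k-2}$, and we let all but $2k-2$ helpers stay silent. We may therefore assume $d\le2k-2$, which is the same as $2s\le d$.

Since $\alpha\le q$, there is a sketch $\Theta$ with $r$ rows. If $M'$ is the new file matrix, then $\Theta\Gamma_i\m'=(\Theta M')g_i^T$ for every node $i$. Each row of $\Theta M'$ thus defines a codeword $(c_i)$ of the scalar code, in which helper $i$ knows $c_i$ and node $0$ needs $c_0$. We will deliver $c_0$, for an arbitrary codeword, with $(\frac1{2s}+o(1))\log q$ qubits per helper. Doing so $r$ times proves the claim, uniformly in $\alpha$ and $t$.

\textbf{Step 1: Orthogonal polynomial matrices.} Split the helpers into consecutive blocks $J_1,J_2,J_3$ of sizes $s$, $s$ and $d-2s$; the last may be empty. Take matrices of independent indeterminates: $\Xi$ of size $s\times s$, and $Y,Y'$ of size $s\times(d-2s)$. Write $\xi=(\Xi,Y,Y')$ for the list of these $N=s^2+2s(d-2s)$ indeterminates. Define two $s\times d$ matrices over $\Z[\xi]$:
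\[
A=\bigl[\,I_s\bigm|\Xi\bigm|Y\,\bigr],\qquad
A'=\bigl[\,-(\Xi+YY'^T)^T\bigm|I_s\bigm|Y'\,\bigr].
\]
Then $AA'^T=-(\Xi+YY'^T)+\Xi+YY'^T=0$. Every entry has degree at most one in each indeterminate. In any row of either matrix, the absolute values of all coefficients sum to at most $(s+1)(d-2s+1)\le d^2$.

\textbf{Step 2: Two evaluation points.} Let $\mathbf c=(c_1,\dots,c_d)^T$. The set $\{0\}\cup J_2\cup J_3$ has $k$ nodes, so the symbols in $J_1$ are linear functions of the symbols in that set. The same holds with $J_1$ and $J_2$ exchanged. Thus $G$ determines vectors $h,h'\in\Fq^s$ and matrices $K_2,K_3,K_1',K_3'$ such that every codeword satisfies
\[
[\,I_s\mid K_2\mid K_3\,]\,\mathbf c=h\,c_0,\qquad [\,K_1'\mid I_s\mid K_3'\,]\,\mathbf c=h'c_0 .
\]
Let $R,R'\in\Fq^{s\times(d-2s)}$ and $\mu\in\Fq$ be parameters, to be fixed in Step~5. Define two values of $\xi$ in $\Fq^N$ by
\[
a=(K_2,\ K_3,\ R),\qquad b=(-K_1'^T-R'K_3'^T,\ R',\ K_3').
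\]
Substitution gives $A(a)=[I_s\mid K_2\mid K_3]$ and $A'(b)=[K_1'\mid I_s\mid K_3']$. Therefore
\begin{equation}\label{eq:checks}
A(a)\,\mathbf c=h\,c_0,\qquad A'(b)\,\mathbf c=h'c_0 .
\end{equation}

\textbf{Step 3: The CSS code.} Put
\[
\ell=\bigl\lceil(\log q)^{1/(2N+1)}\bigr\rceil,\qquad L=2s\ell^N,\qquad D=\bigl\lceil d^2L\,6^Lq^{1/L}\bigr\rceil .
\]
Let $\mathcal U=\{0,\dots,\ell-1\}^N$ and $\mathcal V=\{0,\dots,\ell\}^N$ be sets of exponent vectors, and put $\bar v=(\ell,\dots,\ell)-v$ for $v\in\mathcal V$. Helper $i$ holds one qudit $(i,v)$ of dimension $D$ for each $v\in\mathcal V$. Write $[\xi^v]f$ for the coefficient of the monomial $\xi^v$ in $f$. For $1\le j\le s$ and $u\in\mathcal U$, define
\[
H_Z[(j,u),(i,v)]=[\xi^{v}]\,\bigl(\xi^uA_{ji}\bigr),\qquad
H_X[(j,u),(i,v)]=[\xi^{\bar v}]\,\bigl(\xi^uA'_{ji}\bigr).
\]
By Step~1, all exponent vectors occurring in $\xi^uA_{ji}$ and $\xi^uA'_{ji}$ lie in $\mathcal V$, and the absolute values in any row of $H_Z$ or $H_X$ sum to at most $d^2$. The inner product of row $(j,u)$ of $H_Z$ with row $(j',u')$ of $H_X$ is
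\[
[\xi^{(\ell,\dots,\ell)}]\Bigl(\xi^{u+u'}\sum_{i=1}^dA_{ji}A'_{j'i}\Bigr)=0 .
\]
The helpers can therefore share the state of Lemma~\ref{lem:css}.

\textbf{Step 4: Protocol.} For $y\in\Fq$, let $\lfloor y\rceil\in\Z_D$ be a residue with $\bigl\|\lfloor y\rceil/D-y/q\bigr\|\le1/(2D)$. Helper $i$ encodes with the exponents
\[
x_{i,v}=\lfloor a^vc_i\rceil,\qquad z_{i,v}=\lfloor\mu\,b^{\bar v}c_i\rceil
\]
and sends its qudits. Node $0$ obtains $H_Z\mathbf x$ and $H_X\mathbf z$ modulo $D$. By \eqref{eq:checks}, the unrounded values satisfy, in $\Fq$,
\begin{align*}
\sum_{i,v}H_Z[(j,u),(i,v)]\,a^vc_i&=a^u\sum_iA_{ji}(a)\,c_i=a^uh_j\,c_0,\\
\sum_{i,v}H_X[(j,u),(i,v)]\,\mu\, b^{\bar v}c_i&=\mu\, b^u\sum_iA'_{ji}(b)\,c_i=\mu\, b^uh'_j\,c_0 .
\end{align*}
List the $L$ multipliers $a^uh_j$ and $\mu b^uh'_j$ as $\lambda_1,\dots,\lambda_L$. On dividing its syndromes by $D$, node $0$ knows each $\lambda_\nu c_0/q\in\mathbb R/\Z$ to within $d^2/(2D)$. These values determine $c_0$ provided that
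\begin{equation}\label{eq:unique}
\max_\nu\|\lambda_\nu c/q\|>d^2/D\qquad\text{for all nonzero }c\in\Fq,
\end{equation}
because the difference of two distinct candidates would violate \eqref{eq:unique}.

\textbf{Step 5: Almost all codes satisfy \eqref{eq:unique}.} Let $F=\lfloor q^{1/L}/6\rfloor$. Since $L=o(\log q)$, we have $1\le F<q$ for large $q$. If the multipliers satisfy the hypothesis of Lemma~\ref{lem:sep}, the left side of \eqref{eq:unique} is at least $6^{1-L}q^{-1/L}/L$, which exceeds $d^2/D$. It remains to check that hypothesis.

Draw $G$ uniformly from $\Fq^{n\times k}$, and draw $R,R',\mu$ uniformly and independently. Condition on any invertible value of the submatrix $G_{\{0\}\cup J_2\cup J_3}$. Then
\[
[\,h\mid-K_2\mid-K_3\,]=G_{J_1}\,G_{\{0\}\cup J_2\cup J_3}^{-1}
\]
is uniform, so $(h,a)$ is uniform on $\Fq^{s+N}$. In the same way, $(h',b)$ is uniform given that $G_{\{0\}\cup J_1\cup J_3}$ is invertible, since $(K_1',K_3',R')\mapsto b$ is a bijection. We do not need the two points to be independent of each other.

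Fix a nonzero $f\in\{-F,\dots,F\}^L$. Whenever $G$ is MDS,
\[
\sum_\nu f_\nu\lambda_\nu=\phi(h,a)+\mu\,\phi'(h',b),
\]
where $\phi,\phi'$ are polynomials over $\Fq$ of degree at most $N\ell$ that depend only on $f$. They are not both zero, because $F<q$ and different pairs $(j,u)$ give different monomials. By the Schwartz--Zippel lemma, a nonzero polynomial of this degree vanishes at a uniform point with probability at most $N\ell/q$. If $\phi'$ is the zero polynomial, apply this to $\phi$. Otherwise apply it to $\phi'$, and note that when $\phi'(h',b)\ne0$ only one value of $\mu$ makes the sum vanish. In both cases
\[
\Pr\Bigl[G\text{ is MDS and }\sum_\nu f_\nu\lambda_\nu=0\Bigr]\le\frac{N\ell+1}{q}.
\]
There are at most $(3F)^L\le2^{-L}q$ vectors $f$. So the probability that $G$ is MDS and the hypothesis fails is at most $(N\ell+1)2^{-L}=o(1)$. Also, $G$ is MDS with probability at least $1-k\binom nk/q$. Hence all but an $o(1)$ fraction of the MDS matrices $G$ admit values of $R,R',\mu$ for which \eqref{eq:unique} holds. Fix such values. The protocol is then correct on every codeword.

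\textbf{Step 6: Bandwidth.} We have $\log D=\frac1L\log q+O(L)$, so each helper sends
\[
(\ell+1)^N\log D=\Bigl(1+\frac1\ell\Bigr)^N\frac{\log q}{2s}+O(\ell^{2N})
=\frac{\log q}{2s}+O\bigl((\log q)^{2N/(2N+1)}\bigr)
\]
qubits per codeword, as required.
\end{proof}

\section{Converse}\label{sec:conv}

Fix a linear MDS code and a protocol. Condition \eqref{eq:F} is not needed in this section. The state received by node $0$ depends only on the new file, and we denote it by $\rho(\m')$. Let $W\subseteq\Fq^\alpha$ be the span of $r$ independent columns of $\Gamma_0$, which exist because $\Gamma_0$ has rank $\alpha$. Since $r\le2t$, we have $W\subseteq\Delta$.

\begin{lemma}[Confusable files]\label{lem:conf}
If $\Gamma_0(\m_1-\m_2)\in\Delta\setminus\{0\}$, then $\rho(\m_1)$ and $\rho(\m_2)$ have orthogonal supports.
\end{lemma}

\begin{proof}
Write $\Gamma_0(\m_1-\m_2)=\Gamma_0(\e_1-\e_2)$ with $\wt(\e_1),\wt(\e_2)\le t$. The updates $\m_1-\e_1\to\m_1$ and $\m_2-\e_2\to\m_2$ start from the same stale share, so node $0$ uses the same measurement in both. That measurement must give different outcomes with certainty on the two states.
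\end{proof}

Theorem~\ref{thm:main}(a) is the case $C=W$ of the next result.

\begin{theorem}[Converse]\label{thm:conv}
Let $C\subseteq\Fq^\alpha$ be a nonempty set with $C-C\subseteq\Delta$. Then $\prod_{i=1}^dD_i\ge|C|$, and $\prod_{i\in T}D_i^2\ge|C|$ for every set $T$ of $s$ helpers. Consequently $\gamma_d\ge\max\{1,d/(2s)\}\log|C|$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Orthogonal states with a common marginal.} Fix $T$. Exactly $k-1$ helpers lie outside $T$. By the MDS property, for each $w\in C$ there is a file $\m_w$ with share $w$ at node $0$ and share $0$ at those helpers. By Lemma~\ref{lem:conf}, the states $\rho_w=\rho(\m_w)$ have mutually orthogonal support projectors $\Pi_w$. This gives $\prod_iD_i\ge|C|$. The helpers outside $T$ act in the same way for every $w$, and the channels of those in $T$ preserve trace. So all $\rho_w$ have the same marginal $\sigma$ on the systems outside $T$.

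\textbf{Step 2: The superdense coding bound.} Let $D_T=\prod_{i\in T}D_i$. Conjugating $\rho_w$ by the $D_T^2$ operators $X^xZ^z$ on the joint system of $T$ and averaging gives $(I/D_T)\otimes\sigma$. One term of this average is $\rho_w/D_T^2$, so $\rho_w\le D_T\,(I\otimes\sigma)$. Therefore
\[
|C|=\sum_w\tr(\Pi_w\rho_w)\le D_T\sum_w\tr\bigl(\Pi_w(I\otimes\sigma)\bigr)\le D_T^2 .
\]

\textbf{Step 3: Averaging.} Each helper belongs to a fraction $s/d$ of the sets $T$. Averaging the inequalities $2\sum_{i\in T}\log D_i\ge\log|C|$ gives $\sum_i\log D_i\ge\frac d{2s}\log|C|$.
\end{proof}

\begin{remark}[Comparison with the earlier converse]
The converse in~\cite{dubey} requires node $0$ to distinguish all $q^\alpha$ values of its new share. With the old share fixed and $t=1$, only $|S|\le1+B(q-1)$ values can occur. The conclusion of that converse is valid when $\Delta=\Fq^\alpha$, by Theorem~\ref{thm:conv} with $C=\Fq^\alpha$. This covers $\alpha=2$, and more generally $2t\ge\alpha$.
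\end{remark}

For odd $r$, rounding $q^{r/2}$ up to an integer costs only $o(1)$ qubits as $q$ grows. The next theorem shows that two helpers face a larger obstruction. It completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}[A constant excess for odd $r$]\label{thm:gap}
If $d=k=2$ and $r$ is odd, every protocol has $D_1D_2\ge\frac32q^r$.
\end{theorem}

\begin{proof}
Write $\Gamma_0=P_1\Gamma_1+P_2\Gamma_2$. Both $P_i$ are invertible, since otherwise a nonzero file would have zero shares at two nodes. For $x,y\in W$, let $\rho_{x,y}$ be the state received when $P_1\Gamma_1\m'=x$ and $P_2\Gamma_2\m'=y$. By Lemma~\ref{lem:conf}, states with different sums $x+y$ have orthogonal supports. Suppose that $D_1D_2<\frac32|W|$.

\textbf{Step 1: Most sums give one pure state.} Call $z\in W$ \emph{sharp} if the supports of the states $\rho_{x,y}$ with $x+y=z$ together span a space of dimension one. Every other $z$ occupies at least two dimensions, so more than half of the elements of $W$ are sharp. Consequently,
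\begin{equation}\label{eq:sharp}
\text{for each }x\in W\text{ there is }y\in W\text{ such that }y\text{ and }x+y\text{ are both sharp.}
\end{equation}
The marginal of $\rho_{x,y}$ on $Q_1$ depends only on $x$, and its marginal on $Q_2$ only on $y$. For a fixed sharp $z$, the states $\rho_{x,z-x}$ are all the same pure state. Hence all $\rho_{x,y}$ have the same two marginals, and these have a common rank $\kappa$. Replace $Q_1$ and $Q_2$ by the supports of these marginals, and note that $\kappa^2\le D_1D_2$.

\textbf{Step 2: Helper 1 acts unitarily.} Purify the shared state to a vector $\Psi$, giving the purifying system to helper 1. Dilate the channels to isometries $V_x$ and $V_y'$, with outputs in $Q_1E_1$ and $Q_2E_2$ for fixed environments $E_1,E_2$. Given $x$, choose $y$ as in \eqref{eq:sharp}. The states $\rho_{0,y}$ and $\rho_{x,y}$ are pure, so
\[
(V_0\otimes V_y')\Psi=\varphi\otimes\eta,\qquad (V_x\otimes V'_y)\Psi=\varphi'\otimes\eta',
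\]
with unit vectors $\varphi,\varphi'$ on $Q_1Q_2$ and $\eta,\eta'$ on $E_1E_2$. The two vectors have the same marginal on $Q_2E_2$. By uniqueness of purifications, a unitary $U_x$ on $Q_1$ takes $\varphi$ to $\varphi'$, and a unitary $\tilde U_x$ on $E_1$ takes $\eta$ to $\eta'$. We take $U_0=I$. Cancelling the injective map $V_y'$ gives
\[
(V_x\otimes I)\Psi=\bigl((U_x\otimes\tilde U_x)V_0\otimes I\bigr)\Psi .
\]
It follows that $\rho_{x,y}=(U_x\otimes I)\rho_{0,y}(U_x\otimes I)^\dagger$ for \emph{every} $y\in W$. For each $y$ some $x+y$ is sharp, so all the states $\rho_{x,y}$ are pure. Let $\Phi_y$ be the $\kappa\times\kappa$ amplitude matrix of a vector representing $\rho_{0,y}$. It is invertible because the marginals have rank $\kappa$, and $\rho_{x,y}$ has amplitude matrix $U_x\Phi_y$.

\textbf{Step 3: A projective representation.} Let $x,x'\in W$, and choose $y$ for $x$ as in \eqref{eq:sharp}. Sharpness gives $\rho_{x+x',y-x'}=\rho_{x,y}$ and $\rho_{x',y-x'}=\rho_{0,y}$. Thus, up to phases,
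\[
U_{x+x'}\Phi_{y-x'}\ \propto\ U_x\Phi_y\ \propto\ U_xU_{x'}\Phi_{y-x'},
\]
and so $U_{x+x'}\propto U_xU_{x'}$. The commutator $U_xU_{x'}U_x^{-1}U_{x'}^{-1}$ is therefore a scalar. It is a character of $W$ in each argument and equals $1$ when $x=x'$, so it has the form $\exp(2\pi\mathrm{i}\,\Omega(x,x')/q)$ for an alternating bilinear form $\Omega$ on $W$.

Since $r$ is odd, $\Omega$ vanishes on some subspace of dimension $(r+1)/2$. The corresponding $q^{(r+1)/2}$ unitaries $U_x$ commute, so they are diagonal in a common basis. They are linearly independent, because the matrices $U_x\Phi_0$ represent orthogonal states. Hence $\kappa\ge q^{(r+1)/2}$, and $D_1D_2\ge q^{r+1}\ge3|W|$. This is a contradiction.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Mechanism: What Entanglement Contributes}

The old share accounts for the replacement of $\alpha$ by $r$, and classical protocols enjoy this saving too. In a classical protocol, however, the files $\m_w$ in the proof of Theorem~\ref{thm:conv} must produce distinct messages from $T$. The classical bandwidth is therefore at least $\frac ds\,r\log q$. For the codes of Theorem~\ref{thm:main}(c), entanglement beats every classical protocol by a factor of at least $\min\{2,d/s\}-o(1)$.

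Dimensions that are not powers of $q$ are essential to part~(c). By Theorem~\ref{thm:conv}, no $s$ helpers can all be silent, so at least $k$ helpers transmit. A whole-qudit protocol thus costs at least $k\log q$, however large $d$ is.

\subsection{Comparison with Entanglement-Assisted Repair}

At minimum storage, the functional-repair tradeoff of~\cite{hu1} gives the bandwidth $\max\{1,d/(2s)\}\,\alpha\log q$. Exact repair attains it for $d\ge2k-2$ with product-matrix codes of suitable node size~\cite{hu2}. Our $\gamma_d^*$ is the same expression with $r$ in place of $\alpha$, and the threshold $2k-2$ is the one found there. Those constructions send whole qudits, so they cannot spread the two checks of a single-symbol update over many helpers at a saving.

\subsection{Scope and Extensions}

Without \eqref{eq:F}, our bounds still determine $\gamma_k$ up to a factor of two and an additive term $2k$.

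\begin{corollary}[All odd prime fields]
For every linear MDS code over an odd prime field and every $t\ge1$,
\[
\tfrac k2\log|S|\le\gamma_k\le k\log|S|+2k .
\]
If $t=1$ and $q>\lceil\alpha/2\rceil k$, then two qudits of dimension $q$ per helper suffice.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:conv} with $C=S$. The upper bound follows from $|\Delta|\le|S|^2$, Lemma~\ref{lem:sketch} and Theorem~\ref{thm:k}. In the last case $B<2q$, so $|\Delta|\le\binom B2q^2<2q^4<q^5$, and there is a sketch with four rows.
\end{proof}

Thus the bandwidth is at most $2k\log q$ for every code in the parameter range of~\cite{dubey}. Some condition relating $q$ to $\alpha$ is needed for such a bound: we always have $|S|\ge1+\alpha(q-1)$, so for fixed $q$ the bandwidth grows at least logarithmically in $\alpha$.

\begin{remark}[Codes that are not MDS]
The inequality $\prod_iD_i\ge q^r$ uses only Lemma~\ref{lem:conf} and the fact that $\Gamma_0$ has rank $\alpha$. When $d\ge2k-2$, the codes of Theorem~\ref{thm:main}(c) are therefore asymptotically optimal among all linear codes with $\alpha$ independent symbols per node.
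\end{remark}

\section{Conclusion}\label{sec:concl}

Over large prime fields, the cost of an entanglement-assisted oblivious update under a linear MDS code is governed by $r=\min\{2t,\alpha\}$. With $k$ helpers it is $\frac{kr}2\log q$ for every such code, exactly for even $r$ and up to $2k$ qubits for odd $r$. With $d$ helpers it is $(1+o(1))\gamma_d^*$ for almost all interleaved codes with $n,k$ fixed and $\alpha\le q$.

Three questions remain. (1)~For odd $r$, what is the exact additive excess, and is it bounded away from zero when $k\ge3$? (2)~For $d>k$, which linear MDS codes approach $\gamma_d^*$? (3)~What is the exact bandwidth when $q$ is small compared with $\alpha$?

\end{document}
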